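# The Worst-Case Speedup of SOR Multisplitting for Symmetric Positive Semidefinite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multisplitting method runs several splitting iterations from the same point and combines the results. Its convergence for the symmetric linear complementarity problem (LCP) has long been known. That theory does not say how much is gained by using $K$ splittings instead of one.

We determine the worst-case gain, up to logarithmic factors, for projected SOR splittings given by $K\le n$ orderings of the $n$ variables that are drawn at random once and then fixed. With probability at least $1-1/n$, the following holds simultaneously for all symmetric positive definite LCPs and all relaxation parameters $0<\omega\le1$. Averaging the $K$ sweeps halves the objective error within $O(\omega^{-1}(1+\omega n/K)^2\mu^{-1}\log^{10}n)$ iterations, where $\mu$ is the least eigenvalue of the diagonally scaled matrix. Up to logarithms, the worst-case progress per iteration exceeds that of a single splitting by a factor $K^2$ for Gauss–Seidel, and by a factor $K$ when $\omega$ is tuned. A sublinear bound holds for solvable semidefinite problems. For these random orderings and nonnegative scalar weights the contraction factor is sharp up to logarithms, and so is the asymptotic rate for linear equations when the reversed orderings are added and the weights are equal.

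**Keywords:** Linear complementarity problem, multisplitting, successive overrelaxation, worst-case complexity, parallel computation.

**Abbreviated Title:** Speedup of multisplitting for LCP

## 1 Introduction

Given a symmetric positive semidefinite matrix $M\in R^{n\times n}$ and a vector $q\in R^n$, the problem LCP$(q,M)$ asks for a vector $z$ with

$$Mz+q\ge0,\qquad z\ge0,\qquad z^T(Mz+q)=0. \tag{1.1}$$

Its solutions are exactly those of the convex program

$$\text{minimize } f(z)=\tfrac12z^TMz+q^Tz\quad\text{subject to } z\ge0, \tag{1.2}$$

whose optimal value we denote by $f^*$. We assume that $M$ has a positive diagonal. The methods below are invariant under positive diagonal scaling, so we take the diagonal to be the identity. We write $\mu$ for the least eigenvalue of $M$.

Splitting methods, such as projected Gauss–Seidel and SOR, are the classical iterative methods for (1.1) [5, 11, 13]. O'Leary and White [14] introduced multisplitting for linear equations. Machida, Fukushima and Ibaraki [12] carried it over to the symmetric LCP and proved a convergence theorem; see also Bai [2]. The application in [12] combines SOR sweeps taken in different orderings of the variables. In their experiments, two orderings gave little improvement over one, and they noted a similar observation of Frommer and Mayer [7]. For weak regular splittings of monotone matrices, Elsner's comparison theorems [6] place the rate of a multisplitting between the rates of two single splittings. It is therefore natural to ask whether combining splittings can improve the order of the worst-case iteration count.

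The worst case of one ordering is well understood. Upper bounds in terms of the largest eigenvalue, which may be close to $n$, appear in [15, 16, 20], and a sharp contraction estimate for composite quadratic problems appears in [23]. Sun and Ye [21] showed that Gauss–Seidel can need on the order of $n^2/\mu$ sweeps to halve the error. Following each sweep by a backward sweep does not remove the factor $n^2$ [22]. Independent random choice of the coordinates needs only $O(1/\mu)$ sweeps [10, 17]. Drawing a new random ordering for each sweep also removes the gap for unconstrained problems; see [9] for the known worst-case family and [24] for a general result.

In these randomized results, the problem is fixed first and the orderings are drawn afterwards. A classical multisplitting fixes its splittings in advance, and its worst case is taken over problems that may be tailored to them. We analyze this situation. The governing quantity is

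$$S=\frac1\omega\Big(1+\frac{\omega n}{K}\Big)^2, \tag{1.3}$$

where $\omega$ is the relaxation parameter. We prove that all but a fraction $1/n$ of the families of $K\le n$ orderings have the following property. For every positive definite $M$, every $q$, every starting point and every $\omega\in(0,1]$, the multisplitting method with equal weights satisfies

$$f(z(t+1))-f^*\le\Big(1-\frac{c\,\mu}{S\log^{10}n}\Big)\big(f(z(t))-f^*\big), \tag{1.4}$$

where $c>0$ is an absolute constant. We also prove that (1.4) is sharp up to logarithms for almost all families, and for every single ordering. Omitting logarithms, the worst-case fraction of the error removed in one iteration is as follows.

| | One ordering | $K$ fixed random orderings |
|---|---|---|
| $\omega=1$ | $\mu/n^2$ | $K^2\mu/n^2$ |
| best $\omega$ | $\mu/n$ | $K\mu/n$, at $\omega=K/n$ |

For $K=n$ we obtain a deterministic stationary method whose iteration bound matches the sweep bound of randomized coordinate descent up to logarithms. We know of no earlier bound for a fixed multisplitting of general positive definite problems that reaches this rate, even for linear equations. These statements count iterations, each consisting of $K$ independent sweeps. We do not claim that averaging uses less total work than randomized or accelerated methods.

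The proof regards a sweep as a path, along which each variable is examined at one random time. We show that the $K$ paths together cannot hide large residuals from these examinations unless they oscillate strongly, and we bound the oscillation in turn by the hidden residuals. The first step adapts ideas from learning theory: margin bounds through coverings and random projections [1, 3], norm-based bounds for matrix completion [18], and bounds for smooth losses [19]. It also uses random hyperplanes to estimate angles [4, 8]. The lower bound uses the familiar fact that successive projections onto a fan of hyperplanes rotate a vector with little loss; compare the examples in [16].

Section 2 recalls the SOR splitting. Section 3 states the multisplitting method and proves the upper bounds. Section 4 proves the lower bound. Section 5 applies both to linear equations, and Section 6 lists what remains open. Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ has base 2, and $c_1,c_2,\dots$ and the constants in $O(\cdot)$ are absolute.

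## 2 SOR Splittings for the Symmetric LCP

We collect the facts that we need about a single sweep; see [5] for background. Let $\prec$ be an ordering of $\{1,\dots,n\}$ and let $0<\omega<2$. Put $L_{ij}=M_{ij}$ if $j\prec i$ and $L_{ij}=0$ otherwise. The SOR splitting is

$$B=\omega^{-1}I+L,\qquad C=M-B.$$

It satisfies

$$B+B^T=(2/\omega-1)I+M. \tag{2.1}$$

A *sweep* maps $z\ge0$ to the unique solution $y$ of LCP$(Cz+q,B)$.

**Lemma 2.1** *Let $g=Mz+q$, $d=z-y$ and $\tilde g_i=g_i-\sum_{j\prec i}M_{ij}d_j$. Then*

$$d_i=\min\{z_i,\omega\tilde g_i\},\qquad d_i\tilde g_i\ge d_i^2/\omega, \tag{2.2}$$

$$f(z)-f(y)=\sum_{i=1}^n\big(d_i\tilde g_i-\tfrac12d_i^2\big), \tag{2.3}$$

*and every term of this sum is nonnegative.*

**Proof.** Row $i$ of the subproblem says that $\min\{z_i-d_i,\ \tilde g_i-d_i/\omega\}=0$. Hence either $d_i=\omega\tilde g_i\le z_i$ or $0\le d_i=z_i\le\omega\tilde g_i$, which gives (2.2). If the coordinates are changed one at a time in the order $\prec$, the $i$th term of (2.3) is the decrease of $f$ caused by coordinate $i$. It is nonnegative by (2.2). □

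The next lemma embeds the iteration for linear equations in the iteration for LCP.

**Lemma 2.2** *Let $M$ be positive definite and $g\in R^n$. There exist $q$ and $z\ge0$ such that $Mz+q=g$, $f(z)-f^*=\frac12g^TM^{-1}g$, and every sweep from $z$ gives $y=z-B^{-1}g$.*

**Proof.** Put $q=-Mz^*$ and $z=z^*+M^{-1}g$. Take the components of $z^*$ so large that the ellipsoid $\{x\in R^n:f(x)\le f(z)\}$ lies in the positive orthant. Unconstrained SOR updates do not increase $f$, so they stay in this ellipsoid and agree with (2.2). □

## 3 A Multisplitting Method with Fixed Orderings

In this section $n\ge2$, $1\le K\le n$ and $0<\omega\le1$. Fix orderings $\prec_1,\dots,\prec_K$, and let $(B_k,C_k)$ be their SOR splittings. The following is Algorithm 4.1 of [12] with one block and a common relaxation parameter.

**Algorithm 3.1 (SOR multisplitting for LCP$(q,M)$)**

*Step 1.* Take any $z(0)\ge0$ and set $t:=0$.

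*Step 2.* For $k=1,\dots,K$, compute the result $y_k(t)$ of a sweep from $z(t)$ in the ordering $\prec_k$.

*Step 3.* Choose diagonal matrices $E_k(t)$ with sum $I$ and put $z(t+1)=\sum_kE_k(t)y_k(t)$. Increase $t$ by one and go to Step 2.

In [12] the new objective value is compared with the largest of the values $f(y_k(t))$. We compare it with their mean.

**Assumption 3.1** *For every $t$, we have $z(t+1)\ge0$ and $f(z(t+1))\le\frac1K\sum_kf(y_k(t))$.*

By convexity, the equal weights $E_k(t)=I/K$ satisfy this assumption. So do two other rules proposed in [12]: selecting the best $y_k(t)$, and minimizing $f$ over the feasible affine combinations of the $y_k(t)$. The rule that selects one $y_k(t)$ uniformly at random satisfies it in conditional expectation. The cyclic selection rule is not covered.

We generate the orderings from random times. Let $m=\lceil4\log n\rceil$ and $N=2^m$. Let $\tau_{ki}$, for $1\le k\le K$ and $1\le i\le n$, be independent and uniform on $\{0,\dots,N-1\}$. The ordering $\prec_k$ lists the indices $i$ by increasing $\tau_{ki}$, with ties broken at random. The orderings are then independent and uniform. Except with probability $Kn^2/(2N)\le1/(2n)$, no ordering has a tie.

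A *path* is a map $u$ from $\{0,\dots,N-1\}$ to a Euclidean space with $u(0)=0$. Let $\mathcal L=\{1,2,4,\dots,N/2\}$, a set of $m$ lengths. For a dyadic interval $I$ of length $2\ell$, with $\ell\in\mathcal L$ and left half $I^-$, put

$$\Delta_I(u)=\frac1{2\ell}\sum_{s\in I^-}\big(u(s+\ell)-u(s)\big).$$

The *oscillation* of $u$ is $V(u)=\sum_I\|\Delta_I(u)\|^2$, the sum being over all such intervals. Let $\chi_I$ equal $-1$ on the left half of $I$, $+1$ on the right half, and $0$ elsewhere. The Haar expansion of $u$ gives

$$u(s)=\sum_I\big(\chi_I(s)-\chi_I(0)\big)\Delta_I(u),\qquad \|u(s)\|^2\le4mV(u), \tag{3.1}$$

because each time lies in exactly $m$ intervals. The Cauchy–Schwarz inequality also gives

$$V(u)\le\sum_{\ell\in\mathcal L}\frac1{4\ell}\sum_{s=0}^{N-1-\ell}\|u(s+\ell)-u(s)\|^2. \tag{3.2}$$

Let $\Omega$ be the set of triples $(k,i,s)$ with $1\le k\le K$, $1\le i\le n$ and $0\le s<N$.

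**Definition 3.1** *Let $R>0$. A function $\Psi$ on $\Omega$ is* $R$-admissible *if it has the form*

$$\Psi(k,i,s)=\psi_i\big(a_i^Tu_k(s)\big)\ \text{ for }k\in J,\qquad \Psi(k,i,s)=0\ \text{ for }k\notin J,$$

*where $J\subseteq\{1,\dots,K\}$ and*

(1) *$a_1,\dots,a_n$ are unit vectors in some Euclidean space;*

(2) *the $u_k$, $k\in J$, are paths in that space with $V(u_k)\le R^2$;*

(3) *each $\psi_i$ is a nonnegative 1-Lipschitz function on the real line whose sublevel sets are intervals or empty.*

We give three lemmas before the main theorem. The first says that an admissible function has a short approximate description. The cost of describing the vectors $a_i$ is shared by all $K$ paths, and this is the source of the speedup.

**Lemma 3.1** *For each $\theta\in[n^{-1/2},4\sqrt m]$ there is a family $\mathcal A_\theta$ of subsets of $\Omega$, depending only on $n$, $K$ and $\theta$, with $\ln|\mathcal A_\theta|=O(nm^3/\theta^2)$ and the following property. For every 1-admissible $\Psi$, some $A\in\mathcal A_\theta$ satisfies*

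$$\{\Psi>2\theta\}\subseteq A\subseteq\{\Psi>\theta\}. \tag{3.3}$$

**Proof.** We construct $A$ from $\Psi$ and show that it is determined by $O(nm^3/\theta^2)$ bits. The family $\mathcal A_\theta$ consists of all sets so obtained.

Let $\eta=\theta/(8m)$. We first estimate every product $a_i^T\Delta$, where $\Delta=\Delta_I(u_k)$ and $k\in J$, to within $\eta$. If $\|\Delta\|\le\eta$, the estimate is zero. Otherwise we call $\Delta$ *large* and put $r=\lceil2\|\Delta\|/\eta\rceil$, so that $r\le3\|\Delta\|/\eta$.

Let $\gamma_1,\gamma_2,\dots$ be independent standard normal vectors, shared by all products. For large $\Delta$, let $\hat p$ be the fraction of indices $j\le10mr^2$ for which $\gamma_j^Ta_i$ and $\gamma_j^T\Delta$ have different signs. The mean of $\pi\hat p$ is the angle $\varphi$ between $a_i$ and $\Delta$. By Hoeffding's inequality,

$$\Pr\{|\pi\hat p-\varphi|>1/r\}\le2e^{-20m/\pi^2}\le2e^{-2m}.$$

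There are at most $nKN\le2^{3m/2}$ products, and $m\ge4$. We can therefore fix the $\gamma_j$ so that none of these events occurs. Then

$$\Big|\frac{r\eta}2\cos(\pi\hat p)-a_i^T\Delta\Big|\le\frac\eta2+\frac{\|\Delta\|}r\le\eta .$$

These estimates are determined by $J$ and the following data.

- For each $k\in J$, the intervals with large coefficients and their integers $r$. There are at most $\eta^{-2}$ such intervals, and each takes $O(m)$ bits.
- For each $k\in J$, the signs of $\gamma_j^T\Delta$ used above. Since $V(u_k)\le1$, there are at most $90m/\eta^2$ of them.
- For each $i$, the signs of $\gamma_j^Ta_i$ for $j\le90m/\eta^2$.

The total is $O((n+K)m/\eta^2)=O(nm^3/\theta^2)$ bits.

Substituting the estimates in (3.1) gives $a_i^Tu_k(s)$ to within $2m\eta=\theta/4$. Round the result to the nearest multiple of $\theta/2$ and call it $\hat v(k,i,s)$. Then

$$|\hat v(k,i,s)-a_i^Tu_k(s)|\le\theta/2,\qquad|\hat v(k,i,s)|\le2\sqrt m+\theta/2.$$

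Thus $\hat v$ takes values in a fixed grid of $O(\sqrt{mn})$ points. For each $i$, the grid points at which $\psi_i\le3\theta/2$ are consecutive. Recording them for all $i$ takes $O(nm)$ further bits, which is within the stated bound. The recorded data now determine

$$A=\{(k,i,s):k\in J,\ \psi_i(\hat v(k,i,s))>3\theta/2\}.$$

Since $\psi_i$ is 1-Lipschitz, this set satisfies (3.3). □

For a nonnegative function $F$ on $\Omega$ and $\ell\in\mathcal L$, define

$$X_\ell(F)=\sum_{k,i}\frac1\ell\sum_{\substack{s\ge0\\ \tau_{ki}-\ell<s\le\tau_{ki}}}F(k,i,s),\qquad X_*(F)=\frac1N\sum_{(k,i,s)\in\Omega}F(k,i,s).$$

So $X_1$ evaluates $F$ at the times at which the variables are updated, $X_\ell$ averages over windows ending at those times, and $X_*$ averages over all times.

**Lemma 3.2** *With probability at least $1-1/(2n)$, the inequality*

$$X(\Psi^2)\le86\,X_1(\Psi^2)+c_1nm^4R^2 \tag{3.4}$$

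*holds for all $R>0$, all $R$-admissible $\Psi$ and all $X\in\{X_*\}\cup\{X_\ell:\ell\in\mathcal L\}$.*

**Proof.** Replacing $u_k$ by $u_k/R$ and $\psi_i(v)$ by $\psi_i(Rv)/R$, we may assume $R=1$. We identify a set with its indicator function.

Fix $A\subseteq\Omega$. Each $X_\ell(A)$ is a sum of independent random variables with values in $[0,1]$. Its mean is at most $X_*(A)$, with equality for $\ell=1$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence

$$\mathbb E\,e^{X_\ell(A)}\le e^{2X_*(A)},\qquad\mathbb E\,e^{-X_1(A)}\le e^{-X_*(A)/2}.$$

Let $b>0$. By Markov's inequality, except with probability $(m+1)e^{-b}$, we have $X_*(A)\le2X_1(A)+2b$ and $X_\ell(A)\le2X_*(A)+b$ for all $\ell$. In that case every $X$ satisfies

$$X(A)\le4X_1(A)+5b. \tag{3.5}$$

Consider the thresholds $\theta=2^jn^{-1/2}$, $j\ge0$. At most $2m$ of them satisfy $\theta\le4\sqrt m$. For each of these, apply (3.5) to all $A\in\mathcal A_\theta$ with $b=\ln|\mathcal A_\theta|+3m$. The total failure probability is at most $2m(m+1)e^{-3m}\le1/(2n)$. Outside this event, Lemma 3.1 shows that every 1-admissible $\Psi$ satisfies

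$$X(\{\Psi>2\theta\})\le4X_1(\{\Psi>\theta\})+O(nm^3/\theta^2). \tag{3.6}$$

For $\theta>4\sqrt m$, inequality (3.6) holds without its last term. Indeed, by (3.1), $\Psi(k,i,s)$ varies by at most $4\sqrt m$ as $s$ varies. So if $\Psi(k,i,s)>2\theta$ for some $s$, then $\Psi(k,i,\tau_{ki})>\theta$.

Summing over all thresholds, we have the pointwise bounds

$$\Psi^2\le\frac4n+16\sum_\theta\theta^2\,1_{\{\Psi>2\theta\}},\qquad\sum_\theta\theta^2\,1_{\{\Psi>\theta\}}\le\frac43\Psi^2.$$

Since $X(1)\le nK$, it follows that $X(\Psi^2)\le4K+\frac{256}3X_1(\Psi^2)+O(nm^4)$. This proves (3.4). □

From now on, suppose that there are no ties and that (3.4) holds. This event has probability at least $1-1/n$ and does not involve the problem data. The rest of the argument is deterministic.

Fix $M$, $q$, $\omega$ and $z\ge0$, and let $g=Mz+q$. Let $y_k$ be the result of the $k$th sweep from $z$, and put

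$$d_k=z-y_k,\qquad\delta_k=f(z)-f(y_k).$$

Choose unit vectors $a_i$ with $M_{ij}=a_i^Ta_j$, and define the paths

$$u_k(s)=\sum_{j:\ \tau_{kj}<s}d_{kj}\,a_j .$$

For the $k$th sweep, the number $\tilde g_i$ of Lemma 2.1 is $\tilde g_{ki}=g_i-a_i^Tu_k(\tau_{ki})$. For $\lambda\ge1$, define

$$h_i^\lambda(x)=\max_{d\le z_i}\Big\{\lambda dx-\frac{\lambda^2d^2}{2\omega}\Big\}.$$

For $J\subseteq\{1,\dots,K\}$, let $H_J^\lambda(k,i,s)=h_i^\lambda(g_i-a_i^Tu_k(s))$ if $k\in J$, and let it be zero otherwise. The function $h_i^1$ measures the gain available from updating coordinate $i$. The parameter $\lambda$ magnifies the distance to the constraint, which lets us handle coordinates that a sweep sets to zero.

**Lemma 3.3** *Let $\Lambda=c_1\omega nm^4$, $\lambda\ge1$ and $R>0$. If $V(u_k)\le R^2$ for all $k\in J$, then every $X$ in Lemma 3.2 satisfies*

$$X(H_J^\lambda)\le86\lambda\sum_{k\in J}\delta_k+\Lambda R^2. \tag{3.7}$$

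*Moreover,*

$$\sum_{k\in J}V(u_k)\le\frac m2(86+\lambda)\sum_{k\in J}\delta_k+\frac{m\Lambda R^2}{2\lambda}. \tag{3.8}$$

**Proof.** The maximum defining $h_i^1(\tilde g_{ki})$ is attained at $d_{ki}$. By Lemma 2.1 and $\omega\le1$,

$$\frac{\|d_k\|^2}{2\omega}\le\sum_ih_i^1(\tilde g_{ki})\le\delta_k. \tag{3.9}$$

Since $h_i^\lambda\le\lambda h_i^1$, we obtain $X_1(H_J^\lambda)\le\lambda\sum_{k\in J}\delta_k$. With $b=\lambda z_i/\omega$, direct calculation gives

$$\sqrt{2h_i^\lambda(x)/\omega}=\begin{cases}|x|&\text{if }x\le b,\\ \sqrt{2bx-b^2}&\text{if }x\ge b.\end{cases}$$

This function is 1-Lipschitz and its sublevel sets are intervals. Hence $(2H_J^\lambda/\omega)^{1/2}$ is $R$-admissible, and (3.4) implies (3.7).

Next fix $k$, $s$ and $\ell$, and let $P=\{j:s\le\tau_{kj}<s+\ell\}$. Expanding the square gives

$$\sum_{j\in P}d_{kj}\big(g_j-a_j^Tu_k(s)\big)-\tfrac12\|u_k(s+\ell)-u_k(s)\|^2=\sum_{j\in P}\big(d_{kj}\tilde g_{kj}-\tfrac12d_{kj}^2\big)\ge0 .$$

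Since $d_{kj}\le z_j$, the definition of $h_j^\lambda$ then yields

$$\tfrac12\|u_k(s+\ell)-u_k(s)\|^2\le\sum_{j\in P}\Big(\frac1\lambda h_j^\lambda\big(g_j-a_j^Tu_k(s)\big)+\frac{\lambda d_{kj}^2}{2\omega}\Big).$$

Insert this in (3.2). An index $j$ belongs to $P$ exactly when $\tau_{kj}-\ell<s\le\tau_{kj}$. Using (3.9), we get

$$\sum_{k\in J}V(u_k)\le\frac12\sum_{\ell\in\mathcal L}\Big(\frac1\lambda X_\ell(H_J^\lambda)+\lambda\sum_{k\in J}\delta_k\Big).$$

Together with (3.7), this gives (3.8). □

We can now prove the main theorem. It compares the sweeps with an exact proximal step, whose gain is

$$\Phi(z)=f(z)-\min_{y\ge0}\Big\{f(y)+\frac1{2\omega}\|y-z\|^2\Big\}.$$

**Theorem 3.1** *Let $n\ge2$ and $1\le K\le n$, and draw $K$ orderings independently and uniformly. With probability at least $1-1/n$, the inequality*

$$\frac1K\sum_{k=1}^K\big(f(z)-f(y_k)\big)\ \ge\ \frac{\Phi(z)}{c_2\,(1+\omega n/K)^2\log^{10}n} \tag{3.10}$$

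*holds simultaneously for all symmetric positive semidefinite $M$ with unit diagonal, all $q$, all $\omega\in(0,1]$ and all $z\ge0$.*

**Proof.** For any vectors $u$ and $U$ we have $-\frac12\|U\|^2\le\frac12\|u\|^2-u^TU$. Taking $U=\sum_id_ia_i$ shows that, for every $u$,

$$\Phi(z)=\max_{d\le z}\Big\{g^Td-\frac12\Big\|\sum_id_ia_i\Big\|^2-\frac{\|d\|^2}{2\omega}\Big\}\le\frac12\|u\|^2+\sum_ih_i^1(g_i-a_i^Tu). \tag{3.11}$$

Let $\bar\delta$ be the mean of the $\delta_k$. If $\bar\delta=0$, then all $d_k$ vanish, and (3.9) and (3.11) with $u=0$ give $\Phi(z)=0$. So assume $\bar\delta>0$. The set $G=\{k:\delta_k\le2\bar\delta\}$ has at least $K/2$ elements.

We first show that many paths have small oscillation. Put

$$R_0^2=\big(696\,m+64\,m^2\Lambda/K\big)\bar\delta .$$

For an integer $j\ge1$, let $R^2=2^jR_0^2$ and $J=\{k\in G:R^2/2<V(u_k)\le R^2\}$. Suppose that $\kappa=|J|$ is positive. Inequality (3.8) with $\lambda=1+2m\Lambda/\kappa$ gives

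$$\frac{\kappa R^2}2\le m\Big(87+\frac{2m\Lambda}\kappa\Big)\kappa\bar\delta+\frac{\kappa R^2}4 .$$

That is, $R^2\le348\,m\bar\delta+8m^2\Lambda\bar\delta/\kappa$. The first term on the right is at most $R^2/2$, and therefore

$$\kappa\le16\,m^2\Lambda\bar\delta/R^2\le2^{-j}K/4 .$$

Summing over $j$, we find that $J_0=\{k\in G:V(u_k)\le R_0^2\}$ has at least $K/4$ elements.

Now apply (3.7) with $J=J_0$, $R=R_0$, $\lambda=1$ and $X=X_*$, and divide by $|J_0|$. Some $k\in J_0$ and some time $s$ give a vector $u=u_k(s)$ with

$$\sum_ih_i^1(g_i-a_i^Tu)\le172\,\bar\delta+4\Lambda R_0^2/K .$$

By (3.1), $\|u\|^2\le4mR_0^2$. Thus (3.11) gives

$$\Phi(z)\le172\,\bar\delta+(2m+4\Lambda/K)R_0^2=O\big(m^{10}(1+\omega n/K)^2\big)\,\bar\delta .$$

Since $m\le5\log n$, the theorem follows. □

The convergence rates follow by the usual argument for proximal steps. Write $\tilde S=c_2S\log^{10}n$, with $S$ as in (1.3).

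**Theorem 3.2** *Suppose that the orderings have the property in Theorem 3.1, that $0<\omega\le1$, that LCP$(q,M)$ has a solution, and that Assumption 3.1 holds. Let $\varepsilon_t=f(z(t))-f^*$.*

(a) *If $\mu>0$, then $\varepsilon_{t+1}\le\big(1-\mu/(4\tilde S)\big)\varepsilon_t$ for all $t$.*

(b) *If every $z\ge0$ with $f(z)\le f(z(0))$ is within distance $\rho$ of the solution set, then $\varepsilon_t\le2\tilde S\max\{\rho^2,\varepsilon_0\}/t$ for all $t\ge1$.*

*If instead $z(t+1)$ is one of the $y_k(t)$, selected independently and uniformly at each iteration, then both bounds hold for $\mathbb E\,\varepsilon_t$.*

**Proof.** By Theorem 3.1, $\varepsilon_{t+1}\le\varepsilon_t-\Phi(z(t))/(\omega\tilde S)$. Let $z^*$ be the solution nearest to $z(t)$, and let $\beta\in[0,1]$. Using $y=z(t)+\beta(z^*-z(t))$ in the definition of $\Phi$, we obtain

$$\Phi(z(t))\ge\beta\varepsilon_t-\frac{\beta^2}{2\omega}\|z(t)-z^*\|^2 .$$

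In case (a), $\|z(t)-z^*\|^2\le2\varepsilon_t/\mu$ and $\mu\le1$. The choice $\beta=\omega\mu/2$ gives $\Phi(z(t))\ge\omega\mu\varepsilon_t/4$.

In case (b), assume $\varepsilon_0>0$ and let $W=\max\{\rho^2,\varepsilon_0\}$. The choice $\beta=\omega\varepsilon_t/W$ gives $\varepsilon_{t+1}\le\varepsilon_t-\varepsilon_t^2/(2W\tilde S)$. So $1/\varepsilon_t$ increases by at least $1/(2W\tilde S)$ per iteration for as long as it is finite.

Under random selection the objective value never increases, and the same recurrences hold in conditional expectation. In case (b) we also use $\mathbb E\,\varepsilon_t^2\ge(\mathbb E\,\varepsilon_t)^2$. □

For $\omega=1$ we have $S\le4(n/K)^2$. For $\omega=K/n$ we have $S=4n/K$, and this choice needs no information about $M$. With $K=n$, $\omega=1$ and random selection, each iteration uses one sweep and one random index, and $O(\mu^{-1}\log^{10}n)$ sweeps halve the expected error.

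## 4 A Lower Bound

In this section we show that the factor $S$ is necessary. We allow $0<\omega<2$. Put $b=\lfloor n/(16K)\rfloor$ and $p=\lceil b/2\rceil$. The *head* of an ordering consists of its first $b$ indices, and its *tail* consists of the last $b$.

**Definition 4.1** *A family of $K$ orderings has* private ends *if $b\ge3$ and the head and the tail of each ordering both contain at least $p$ indices that lie in no head or tail of another ordering.*

Every single ordering of $n\ge48$ indices has this property. So do most families.

**Lemma 4.1** *If $K\le n/(112\log n)$, then $K$ independent uniform orderings have private ends with probability at least $1-1/n$.*

**Proof.** Fix all orderings but one. Their heads and tails cover at most $n/8$ indices. The probability that more than $b/2$ indices in the head of the remaining ordering belong to this set is at most $2^b8^{-b/2}=2^{-b/2}$. The same holds for its tail. Since $b\ge4\log n+2$, the total failure probability is at most $2K\cdot2^{-b/2}\le1/n$. □

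The next lemma builds a problem on which the $K$ sweeps follow, approximately, long closed loops that spend most of their time in mutually orthogonal planes. Most variables then have a small residual whenever they are examined.

**Lemma 4.2** *Suppose that the orderings have private ends, $0<\mu\le1/2$ and $0<\omega<2$. There exist a symmetric matrix $M$, with unit diagonal and least eigenvalue $\mu$, and a vector $g\ne0$ such that*

$$g^TB_k^{-1}g\le\frac{c_3\,\mu}S\,g^TM^{-1}g,\qquad k=1,\dots,K. \tag{4.1}$$

**Proof.** *Choice of indices.* For each $k$ choose three groups of $p$ indices, called the *drivers* of $k$. The first group consists of private indices in its head, and the third of private indices in its tail. The second group lies outside all heads and tails, at positions in $(n/3,2n/3]$ of ordering $k$. We can choose the second groups disjointly because $3Kb\le3n/16\le n/3-1$.

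The remaining indices outside all heads and tails are called *sensors*, and all other non-drivers are *idle*. The number $\nu$ of sensors is at least $13n/16$. In each ordering, at least $n/3-1-3Kb\ge n/8$ sensors precede its second group, and at least $n/8$ follow it.

*Vectors of the drivers.* Take orthonormal vectors $e_0,e_1,e_1',\dots,e_K,e_K'$, and let

$$R=\frac1{2\sin(\pi/(4p))}\ge\frac{2p}\pi.$$

For each $k$, join $Re_0$ to $Re_k$, then $Re_k$ to $Re_k'$, and then $Re_k'$ to $Re_0$, by quarter circles centered at the origin. Divide each quarter circle into $p$ equal arcs. Their chords have length one and form a closed polygon. Assign the $3p$ chord vectors, in order, as the vectors $a_j$ of the drivers of $k$, taken in the order $\prec_k$. For any index $i$, let

$$x_k(i)=Re_0+\sum_{j\text{ driver of }k,\ j\prec_ki}a_j$$

be the vertex reached before $i$. If $i$ is in neither the head nor the tail of $k$, then $x_k(i)$ lies on the second quarter circle.

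*Vectors of the other indices.* For a sensor $i$, define

$$w_{ik}=\begin{cases}e_k-\sigma_ke_k'&\text{if $i$ precedes the whole second group of $k$,}\\ e_k'-\sigma_k'e_k&\text{if $i$ follows that whole group,}\\ x_k(i)/R&\text{otherwise.}\end{cases}$$

In each case $w_{ik}^Tx_k(i)=R$. Each of the first two cases contains at least $n/8$ sensors. We can therefore choose $\sigma_k,\sigma_k'\in[0,8]$ so that $\sum_iw_{ik}=0$. Put $w_i=\sum_kw_{ik}$ and $a_i=w_i/\|w_i\|$, and note that $0<\|w_i\|^2\le65K$. Give each idle index a new unit vector orthogonal to all the other vectors.

Let $\hat g_i=R/\|w_i\|$ for sensors, and $\hat g_i=-R\,a_i^Te_0$ for all other indices. Let $v_k$ be the indicator vector of the drivers of $k$. We claim that

$$a_i^T\big(x_k(i)-Re_0\big)=\hat g_i-\tfrac12v_{ki}\qquad\text{for all }i,k. \tag{4.2}$$

This is immediate for sensors and idle indices. If $i$ is a driver of $k$, then $\|x_k(i)\|=\|x_k(i)+a_i\|$, so $a_i^Tx_k(i)=-\frac12$. If $i$ is a driver of some $l\ne k$, we need $a_i^Tx_k(i)=0$. For the second group of $l$, this holds because $a_i$ lies in the span of $e_l$ and $e_l'$. For the other two groups, $i$ is outside the head and tail of $k$. So $x_k(i)$ lies in the span of $e_k$ and $e_k'$, which is orthogonal to $a_i$. This proves (4.2).

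*The matrix.* Put

$$M=\mu I+(1-\mu)\big(a_i^Ta_j\big)_{i,j},\qquad g=(1-\mu)\hat g.$$

Let $\xi_i=\|w_i\|$ for sensors and $\xi_i=0$ otherwise. Then $\sum_i\xi_ia_i=0$, so $M\xi=\mu\xi$ and $\mu$ is the least eigenvalue. By the Cauchy–Schwarz inequality,

$$g^TM^{-1}g\ge\frac{(g^T\xi)^2}{\mu\|\xi\|^2}\ge\frac{(\nu R/2)^2}{65K\nu\mu}=\frac{\nu R^2}{260K\mu}. \tag{4.3}$$

Let $\beta=1/\omega-(1-\mu)/2$, so that $0<\beta<1/\omega$. By (4.2), $B_kv_k=g+\beta v_k$. Since the polygon is closed, $Mv_k=\mu v_k$, and (2.1) gives $(B_k+B_k^T)v_k=2\beta v_k$. Hence

$$g=B_kv_k-\beta v_k=\beta v_k-B_k^Tv_k .$$

Using one of these expressions on each side of $B_k^{-1}$, we obtain

$$g^TB_k^{-1}g=\beta\|v_k\|^2-\beta^2v_k^TB_k^{-1}v_k\le3p/\omega. \tag{4.4}$$

Here $v_k^TB_k^{-1}v_k\ge0$ by (2.1). Since $p\ge n/(64K)$, inequalities (4.3) and (4.4) show that

$$\frac{g^TB_k^{-1}g}{g^TM^{-1}g}=O\Big(\frac{\mu K^2}{\omega n^2}\Big).$$

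This is (4.1) when $\omega n/K\ge1$.

If $\omega n/K<1$, then $\omega<1$, and we use $\xi$ in place of $g$. For $d=B_k^{-1}\xi$, identity (2.1) gives $\xi^Td\ge\|d\|^2/(2\omega)$. Therefore

$$\xi^TB_k^{-1}\xi\le2\omega\|\xi\|^2=2\omega\mu\,\xi^TM^{-1}\xi. \tag{4.5}$$

As $S\le4/\omega$ in this case, (4.1) follows. □

**Theorem 4.1** *Suppose that the orderings have private ends, $0<\mu\le1/2$ and $0<\omega<2$. There exist a symmetric LCP, whose matrix has unit diagonal and least eigenvalue $\mu$, and a point $z\ge0$ with $f(z)>f^*$, such that*

$$f\Big(\sum_k\alpha_ky_k\Big)-f^*\ge\Big(1-\frac{2c_3\,\mu}S\Big)\big(f(z)-f^*\big)$$

*for all nonnegative scalars $\alpha_k$ with sum one.*

**Proof.** Apply Lemma 2.2 to the matrix and vector of Lemma 4.2. By convexity,

$$f\Big(\sum_k\alpha_ky_k\Big)\ge f(z)-\sum_k\alpha_k\,g^TB_k^{-1}g .$$

Now use (4.1) and $g^TM^{-1}g=2(f(z)-f^*)$. □

For $K=1$ we have $S\ge4n$ for every $\omega$, and $S\ge n^2$ for $\omega=1$. This gives the first column of the table in Section 1. For $K>n/(112\log n)$, Lemma 4.1 does not apply. However, for $\omega\le1$, inequality (4.5) holds for a least eigenvector of any positive definite $M$ with unit diagonal and for any orderings. In that range it gives the conclusion of Theorem 4.1 with $c_3$ replaced by $O(\log^2n)$.

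## 5 An Application

Theorem 4.1 concerns one iteration. We now determine the asymptotic rate for a positive definite system $Mz+q=0$ when each ordering is used together with its reverse. The reverse of $\prec_k$ has splitting matrix $B_k^T$. With equal weights, the iteration matrix is

$$T=I-QM,\qquad Q=\frac1{2K}\sum_{k=1}^K\big(B_k^{-1}+B_k^{-T}\big).$$

This is a stationary multisplitting in the sense of [14]. By (2.1), $Q$ is symmetric positive definite, so it can also serve as a preconditioner. Let $\varrho(T)$ be the spectral radius of $T$. Let $\mathcal M_\mu$ be the set of symmetric $n\times n$ matrices with unit diagonal and least eigenvalue $\mu$.

**Theorem 5.1** *Let $n\ge2$, and draw $K\le n$ orderings independently and uniformly. With probability at least $1-2/n$, the following hold for all $\omega\in(0,1]$.*

(a) *For every $\mu>0$ and every $M\in\mathcal M_\mu$, the eigenvalues of $QM$ lie in $[\mu/(16\tilde S),\,2]$.*

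(b) *If $K\le n/(112\log n)$, then for every $\mu\in(0,1/2]$,*

$$1-\frac{c_3\,\mu}S\ \le\ \sup_{M\in\mathcal M_\mu}\varrho(T)\ \le\ 1-\frac{\mu}{16\,c_2\,S\log^{10}n}.$$

**Proof.** By Lemma 2.2, Theorem 3.2(a) applies to the linear iteration. The $K$ forward sweeps remove on average at least a fraction $\mu/(4\tilde S)$ of the objective error, and the reversed sweeps do not increase it. By convexity,

$$(Tx)^TM(Tx)\le\big(1-\mu/(8\tilde S)\big)\,x^TMx\qquad\text{for all }x.$$

Hence $\varrho(T)\le1-\mu/(16\tilde S)$. Since the eigenvalues of $QM$ are real, this proves (a) and the upper bound in (b).

The least eigenvalue of $QM$ is $\min_{g\ne0}g^TQg/g^TM^{-1}g$, and $g^TQg$ is the mean of the numbers $g^TB_k^{-1}g$. Lemmas 4.1 and 4.2 therefore give the lower bound in (b). □

In particular, for $\omega=K/n$ the ratio of the extreme eigenvalues of $QM$ is $O(n\log^{10}n/(K\mu))$ for every $M\in\mathcal M_\mu$. With diagonal scaling alone, the ratio can be of order $n/\mu$ when $\mu\le1/2$.

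## 6 Conclusion

Combining fixed SOR splittings improves the order of the worst-case rate for symmetric positive definite LCPs. For almost every family of $K\le n$ orderings, the gain is $K^2$ for Gauss–Seidel and $K$ with a tuned relaxation parameter, up to logarithmic factors. The result is asymptotic and concerns the worst case, so it does not conflict with the small gains observed for $K=2$ in [12]. We have not optimized the power of the logarithm or run experiments.

Three questions remain open. The lower bound requires private ends, so we have not excluded a specially designed family that does substantially better than a random one. We have not constructed an explicit family with the property in Theorem 3.1. Finally, we have not analyzed the cyclic selection rule of [12].
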